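# The Price of a Sensitive Attribute: Sharp Error Bounds for the Causally Fair DRO Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Causally fair distributionally robust optimization (DRO) lets an adversary change sensitive attributes for free and perturb the remaining exogenous variables within a Wasserstein radius $\delta$. Ehyaei, Farnadi and Samadi proposed replacing this problem by a gradient regularizer with error $O(\delta^2)$. We determine how accurate such a replacement can be. We first show that their formula needs a correction. We then find the worst-case error of the corrected formula, up to constants, for Gaussian and other log-smooth data. Take $n$ non-sensitive features, $K\ge2$ sensitive levels, unit derivative bounds and Wasserstein order $p>2$. The error is then of order $\min\{\delta,\ \delta^2\sqrt{n\min(n,\log K)}\}$, whereas it is dimension-free without a sensitive attribute. At $p=2$, even the order $\delta^2$ fails, by a factor $\sqrt{\log(1/\delta)}$. Finally, every method that sees only the worst counterfactual twin needs exponentially many queries to remove the dependence on dimension. One gradient per twin and data point is enough.

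## 1 Introduction

A model that makes decisions about people should treat similar people similarly [1]. It should also treat a person as it would treat their counterfactual **twin**, obtained by intervening on a sensitive attribute [2]. Ehyaei, Farnadi and Samadi [3] combine these requirements in **causally fair DRO**. Their transport cost comes from a structural causal model (SCM) and vanishes between twins.

The resulting min-max problem is convenient when the inner maximum can be replaced by a regularizer. For linear SCMs and linear predictors, [3] gives exact formulas. For nonlinear models, Theorem 4 of [3] gives a gradient penalty with a uniform $O(\delta^2)$ remainder.

Without a sensitive attribute, Taylor's theorem bounds this remainder by $H\delta^2/2$ in every dimension, where $H$ bounds the Hessian of the loss. With a sensitive attribute, the adversary can also switch to a twin whose loss is slightly lower but steeper. We find the exact cost of these switches. The comparison with earlier work follows the results, in §4.1.

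### 1.1 Our Contributions

- We show that the formula of [3, Thm. 4] can be wrong at order $\delta$ (Example 1), and state the correct first-order term (Def. 1).
- We bound the error of the corrected formula with no assumption on ties between twins (Thm. 1).
- We prove a matching lower bound for every dimension, number of sensitive levels, radius and pair of derivative bounds (Thm. 2). One binary attribute already costs a factor $\sqrt n$.
- We show that higher derivatives and adaptive search on the worst-twin loss gain at most a factor logarithmic in the number of queries (Thm. 3). A formula that keeps all twins has dimension-free error (Prop. 1).

## 2 Preliminaries & Notations

**Data Model.** As in [3], features are generated by an additive noise model. The semi-latent bijection $g$ sends a feature vector to $(a,u)\in\mathcal A\times\mathbb R^n$. Here $a$ is the sensitive value, $|\mathcal A|=K<\infty$, and $u$ is the non-sensitive exogenous vector. The twins of an individual are the points $g^{-1}(a',u)$, $a'\in\mathcal A$. For a fixed parameter $\theta$, define the **twin losses** and the **worst-twin loss** by
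$$J_a(u,y)=\ell\big(g^{-1}(a,u),y,\theta\big),\qquad F=\max_{a\in\mathcal A}J_a .$$
Derivatives are taken in $u$, so $\nabla J_a$ is the counterfactual gradient of [3]. We usually suppress the label $y$.

**Causally Fair DRO.** The transport cost is the Euclidean distance $|u-u'|$ when the labels agree, and is infinite otherwise. Fix $p\in[2,\infty]$, with conjugate $q\in[1,2]$. For $(U,Y)\sim\mathbb P$, the worst-case loss over the $p$-Wasserstein ball is
$$\mathcal R_\delta(\mathbb P)=\sup_{\mathbf a,\ \|\Delta\|_p\le\delta}\mathbb E\,J_{\mathbf a}(U+\Delta)=\sup_{\|\Delta\|_p\le\delta}\mathbb E\,F(U+\Delta).\tag{1}$$
The level $\mathbf a$ and the shift $\Delta$ are random variables coupled arbitrarily with $(U,Y)$, and $\|\Delta\|_p$ is the $L^p$ norm of $|\Delta|$. In particular, $\mathcal R_0=\mathbb EF(U)$ is the counterfactual risk.

**Assumption 1.** Each $J_a$ is Borel, integrable and $C^2$ in $u$, with $|\nabla J_a|\le L$ and $\|\nabla^2J_a\|_{\rm op}\le H$, where $L>0$ and $H\ge0$.

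The letters $c,C$ denote positive universal constants, and $C_p$ depends only on $p$.

## 3 First-Order Formulas with Twins

Theorem 4 of [3] states, for empirical distributions, that
$$\mathcal R_\delta=\mathcal R_0+\delta\,\big\|\max_a|\nabla J_a|\big\|_q+O(\delta^2).\tag{2}$$
The maximum loss and the maximum gradient may belong to different twins, and the adversary cannot collect both.

**Example 1.** Let $\mathcal A=\{0,1\}$, let $X:=U$ range over $[-1,1]$ or $\mathbb R$, and let $\ell(a,x)=2(1-a)+a\sin x$. Then $F\equiv2$, so $\mathcal R_\delta=2$ for all $\delta$. Formula (2) gives $2+\delta\|\cos X\|_q+O(\delta^2)$.

Only the worst twins should enter the first-order term.

**Definition 1 (Corrected Regularizer).** Put
$$s(u)=\max\{|\nabla J_a(u)|:J_a(u)=F(u)\},\qquad\Omega(\mathbb P)=\|s(U)\|_q,$$
$$\mathrm{Err}_\delta(\mathbb P)=\mathcal R_\delta(\mathbb P)-\mathcal R_0(\mathbb P)-\delta\,\Omega(\mathbb P).$$

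Alternatively, one can linearize each twin first and maximize afterwards.

**Proposition 1 (All-Twin Formula).** Under Assumption 1, let
$$\mathcal T_\delta(\mathbb P)=\sup_{\mathbf a}\big\{\mathbb EJ_{\mathbf a}(U)+\delta\|\nabla J_{\mathbf a}(U)\|_q\big\}.$$
For every $\mathbb P$, we have $|\mathcal R_\delta-\mathcal T_\delta|\le H\delta^2/2$. Moreover,
$$\mathcal T_\delta=\begin{cases}\displaystyle\inf_{t>0}\Big\{\frac{\delta^p}{p\,t^{p-1}}+\mathbb E\max_a\Big[J_a+\frac tq|\nabla J_a|^q\Big]\Big\},&p<\infty,\\[2mm] \mathbb E\max_a\big[J_a+\delta|\nabla J_a|\big],&p=\infty.\end{cases}\tag{3}$$

Choosing a steepest worst twin gives $\mathcal T_\delta\ge\mathcal R_0+\delta\Omega$. Also, both $\mathcal R_\delta-\mathcal R_0$ and $\delta\Omega$ lie in $[0,L\delta]$. Hence
$$\mathrm{Err}_\delta\ge-H\delta^2/2,\qquad|\mathrm{Err}_\delta|\le L\delta.\tag{4}$$
If $K=1$, Proposition 1 gives $|\mathrm{Err}_\delta|\le H\delta^2/2$.

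## 4 Sharp Accuracy of the Regularizer

Some regularity of the data is needed, since otherwise all the mass could sit next to a tie between twins.

**Assumption 2.** Given $Y=y$, the vector $U$ has a density $e^{-\Psi_y}$ on $\mathbb R^n$, with $\Psi_y\in C^2$ and $\|\nabla^2\Psi_y\|_{\rm op}\le1$.

The constant $1$ fixes the scale of $u$. Neither independence nor log-concavity is required. After rescaling, the assumption covers Gaussian noise with linear-logistic labels, including the synthetic model of [3].

For $K\ge2$, define
$$k=\min\{\log_2K,\,n\},\qquad\Gamma(\kappa)=L\sqrt\kappa+H\sqrt{n\min\{\kappa,n\}},$$
$$w=\begin{cases}0,&p>2,\\ \max\Big\{0,\ \log\dfrac{L}{\delta\,\Gamma(k)}\Big\},&p=2.\end{cases}$$

**Theorem 1 (Upper Bound).** Under Assumptions 1 and 2, for every $\delta>0$,
$$|\mathrm{Err}_\delta(\mathbb P)|\le C_p\min\{L\delta,\ \Gamma(k+w)\,\delta^2\}.$$

**Theorem 2 (Matching Lower Bound).** Let $n\ge1$, $K\ge2$, $L>0$, $H\ge0$, $\delta>0$, $p\in[2,\infty]$ and $U\sim\mathcal N(0,I_n)$. There are label-free twin losses satisfying Assumption 1 for which
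$$|\mathrm{Err}_\delta(\mathbb P)|\ge c\min\{L\delta,\ \Gamma(k+w)\,\delta^2\}.$$
Moreover, if $n$ is at least a universal constant $n_0$, then for **every** law of $U$ there are such losses with $\mathrm{Err}_\delta\ge c\min\{L\delta,H\sqrt{nk}\,\delta^2\}$.

**Example 2.** For $L=H=1$ and $p>2$, the worst-case error has the following order, capped at $\delta$.

| Sensitive levels | $K=1$ | $K=2$ | $2\le K\le2^n$ | $K\ge2^n$ |
|---|---|---|---|---|
| Error | $\delta^2$ | $\sqrt n\,\delta^2$ | $\sqrt{n\log K}\,\delta^2$ | $n\,\delta^2$ |

Thus, for $K\ge2$, the error is uniformly $o(\delta)$ exactly when $\delta=o(1/\sqrt{nk})$. For $p=2$, with $n,K,L,H$ fixed and $\delta\to0$, the worst-case error has order $L\delta^2\sqrt{\log(1/\delta)}$. A uniform $O(\delta^2)$ bound therefore fails at $p=2$, even for one feature and two affine twin losses.

**Remark 1.** Every family $(J_a)$ arises from the SCM $X:=U$ with loss $\ell(a,x)=J_a(x)$. The effect can also come entirely from the causal model. Add the feature $X_0:=\gamma^{-1}J_A(X)+U_0$ and take the linear loss $\gamma x_0$, which does not use $A$. The twin losses become $J_a(u)+\gamma u_0$. This changes $\mathrm{Err}_\delta$ by at most $\gamma\delta$, and $\gamma>0$ is arbitrary.

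The bounds transfer to the empirical distribution $\mathbb P_N$ of $N$ independent observations.

**Corollary 1 (Finite Samples).** Under Assumption 1,
$$\big|\mathbb E\,\mathrm{Err}_\delta(\mathbb P_N)-\mathrm{Err}_\delta(\mathbb P)\big|\le H\delta^2+L\delta N^{-1/q}.$$
If Assumption 2 also holds and $\delta\ge N^{-1/2}$, then $\mathbb E|\mathrm{Err}_\delta(\mathbb P_N)|$ satisfies the bound of Theorem 1.

One might hope to do better with curvature penalties or iterative attacks. A **worst-twin method** is a randomized algorithm that knows $\mathbb P,K,L,H,p,\delta$ and adaptively queries points of $\mathbb R^n$. At each query it receives the germ of $F$, which includes every derivative that exists there.

**Theorem 3 (Limit of Worst-Twin Methods).** Let $\mathbb P$ be any distribution, let $K\ge2$, and let $2\le N\le e^{cn}$. Consider any worst-twin method that estimates $\mathcal R_\delta(\mathbb P)-\mathcal R_0(\mathbb P)$ using $N$ queries. There are label-free losses satisfying Assumption 1 on which, with probability at least $1/3$, its error is at least
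$$c\min\Big\{L\delta,\ H\delta^2\,\frac{\sqrt{n(k+\log N)}}{\log N}\Big\}.$$

For $p>2$ and $H\sqrt n\ge L$, this is within a factor $O(\log N)$ of Theorem 1. For small $\delta$, reaching error $O(H\delta^2)$ takes $e^{\Omega(n)}$ queries, even when $K=2$ and $\mathbb P$ is empirical. Formula (3) reaches that error from one value and one gradient per twin and observation.

### 4.1 Related Works

**DRO as a Regularizer.** First-order expansions for smooth losses are given by Gao, Chen and Kleywegt [4] and by Bartl, Drapeau, Obłój and Wiesel [5]. Higher orders are studied in [6, 7]. The coefficient $\Omega$ is the usual first-order coefficient applied to $F$, and we do not claim it as new.

**Nonsmooth Losses.** The closest result is [4, Thm. 1], which treats piecewise smooth losses. Its second-order rate assumes that the mass within distance $\rho$ of the nonsmooth set is $O(\rho)$. For finite $p$, its main statement also assumes bounds on the normalized gradient. The constants inherit these assumptions. For maxima of smooth losses, Theorem 1 needs neither, and it holds at every radius. To our knowledge, the sharp dependence on $n$ and $K$ and the logarithm at $p=2$ are new.

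**Gaussian Surface Area.** For convex sets, the maximal Gaussian surface area has order $n^{1/4}$ [8, 9]. For $K$ facets it is $O(\sqrt{\log K})$, by an argument of Nazarov given in [10]. Differences of Gaussian maxima are studied in [11]. Our affine examples are inspired by Nazarov's random polytopes. The regions where one nonlinear twin is worst need not be convex, so these bounds do not give Theorem 1. Lemma 1 uses a classical change-of-variables device; see [12].

**Adversarial Attacks.** Linearizing each competing piece separately is the idea behind DeepFool [13]. Formula (3) combines it with standard duality [14]. Theorem 3 is a quantitative form of gradient masking [15], proved by the usual indistinguishability argument for local oracles [16].

## 5 Discussion and Limitations

Discarding all but the worst twin preserves the exact DRO value, but it loses information needed to approximate that value. Theorems 1 and 2 measure the loss for the gradient regularizer, and Theorem 3 shows that it persists for other methods. When the twins can be enumerated, formula (3) avoids it.

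We treat the Euclidean norm, and hence Mahalanobis norms after a linear change of variables. Other norms remain open. Assumption 2 excludes discrete non-sensitive features and nonconstant deterministic labels, although Proposition 1, Theorem 3 and the last part of Theorem 2 do not need it. Corollary 1 concerns a parameter fixed before sampling. The lower bounds are worst-case statements, and the hard losses may depend on $\delta$.

## A Supplementary Theoretical Details

The first lemma controls how quickly moving along a twin's gradient can compress probability mass.

**Lemma 1.** Under Assumptions 1 and 2, let
$$Z_a=\langle\nabla\Psi,\nabla J_a\rangle-\operatorname{tr}\nabla^2J_a,\qquad Z=\max\{0,\max_aZ_a\}.$$
For every $\kappa\ge k$,
$$\mathbb E\exp\Big(\frac{\kappa Z(U)}{2\Gamma(\kappa)}\Big)\le e^{3\kappa}.$$

**Proof.** Condition on $Y$ and put $t=\kappa/(2\Gamma(\kappa))$. Note that $\kappa\ge1$.

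Suppose first that $\kappa<n$. Then $K\le2^\kappa$ and $t=\sqrt\kappa/(2\sigma)$, where $\sigma=L+H\sqrt n$. Thus $tH\le1/2$, and $u\mapsto u-t\nabla J_a(u)$ is a diffeomorphism of $\mathbb R^n$. Use $\nabla^2\Psi\preceq I$ and the inequality $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$. They give
$$1=\int e^{-\Psi(u-t\nabla J_a)}\det(I-t\nabla^2J_a)\,du\ge\mathbb E\exp\big(tZ_a-t^2L^2/2-t^2nH^2\big).$$
Hence $\mathbb Ee^{tZ_a}\le e^{t^2\sigma^2}=e^{\kappa/4}$, and $\mathbb Ee^{tZ}\le1+2^\kappa e^{\kappa/4}\le e^{3\kappa}$.

Now suppose that $\kappa\ge n$. Then $tnH\le\kappa/2$ and $tL\le\sqrt\kappa/2$. The same calculation with a translation gives $\mathbb Ee^{\langle z,\nabla\Psi\rangle}\le e^{|z|^2/2}$ for all $z\in\mathbb R^n$. A $1/2$-net of the unit sphere with at most $5^n$ points then gives $\mathbb Ee^{tL|\nabla\Psi|}\le5^ne^{2t^2L^2}$. Since $Z\le L|\nabla\Psi|+nH$, we get $\mathbb Ee^{tZ}\le5^ne^\kappa\le e^{3\kappa}$. ∎

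The second lemma turns near-ties between twins into a lower bound.

**Lemma 2 (Switching).** Take two finite families of twin losses, with gradients bounded by $L$ and Hessians bounded by $h$. Let $F_0,F_1$ be their maxima, and let $\omega>0$. Suppose that on an event $E$ of probability at least $\eta$:

- $F_1-F_0\in[z,z+\omega)$;
- every gradient norm in family 1 exceeds every gradient norm in family 0 by at least $L/4$.

Set $\varepsilon=1$. If family 0 consists of the zero function, any $\varepsilon\ge\mathbb P(F_1\ge z)$ may be used instead. After a suitable constant is subtracted from family 1, the union of the two families satisfies
$$\mathrm{Err}_\delta\ge c\,\eta\min\Big\{L\delta\,\varepsilon^{-1/p},\ \frac{L^2\delta^2\varepsilon^{-2/p}}{\omega}\Big\}-\frac{h\delta^2}2.$$

**Proof.** Put $x=L\delta\varepsilon^{-1/p}/64$, and divide $[z,z+\omega)$ into $\lceil\omega/x\rceil$ equal half-open intervals. For one of them, say $[b',b)$, the event $B=E\cap\{F_1-F_0\in[b',b)\}$ has probability
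$$\eta'\ge\tfrac\eta2\min\{1,x/\omega\}.$$
Subtract $b$ from family 1. On $B$, all worst twins now belong to family 0.

Let $\mathbf a$ select a maximal twin of family 1 on $B$, and a steepest worst twin elsewhere. Then $\mathbb EJ_{\mathbf a}\ge\mathcal R_0-\eta'x$. The quantity $Q=\mathbb E|\nabla J_{\mathbf a}|^q$ satisfies
$$\Omega^q+\eta'(L/4)^q\le Q\le\varepsilon L^q.$$
For the upper bound when $\varepsilon<1$, note that family 1 is selected only where the original $F_1$ is at least $z$. By concavity,
$$Q^{1/q}-\Omega\ge\tfrac1q(Q-\Omega^q)\,Q^{-1/p}\ge\eta'L\varepsilon^{-1/p}/32=2\eta'x/\delta.$$
Thus $\mathcal T_\delta-\mathcal R_0-\delta\Omega\ge\eta'x$. Proposition 1 completes the proof. ∎

The third lemma supplies losses that are steep but take values in a narrow range.

**Lemma 3 (Random Twins).** Let $h>0$, and let $\phi_1,\dots,\phi_n$ be independent and uniform on $[0,2\pi]$. Define
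$$S^\phi(u)=\sum_{i=1}^n\cos\Big(\frac{h\sqrt n}{L}u_i+\phi_i\Big),\qquad J^\phi=\frac{L^2}{hn}S^\phi.$$

1. Everywhere, $|\nabla J^\phi|\le L$ and $\|\nabla^2J^\phi\|_{\rm op}\le h$.
2. For each $u$, $\Pr_\phi(|\nabla J^\phi(u)|<L/2)\le e^{-n/8}$. This is at most $2^{-j-3}$ when $n\ge64$ and $j\le n/8$.
3. The law of $S^\phi(u)$ is continuous and does not depend on $u$. Define $z_j$ by $\Pr_\phi(S^\phi(u)\ge z_j)=2^{-j}$. For all integers $m,d\ge1$, some $j\in\{1,\dots,m\}$ satisfies
$$z_{j+d}-z_j\le3d\sqrt{n/(m+d)}.$$

**Proof.** Part 1 follows by differentiation. For fixed $u$, the arguments of the cosines are independent and uniform modulo $2\pi$. So $|\nabla J^\phi|^2/L^2$ is an average of $n$ independent variables in $[0,1]$ with mean $1/2$. Hoeffding's inequality gives part 2.

Symmetry and Hoeffding's inequality give $0\le z_j\le\sqrt{2nj}$. Each of the $m$ differences $z_{j+d}-z_j$ is at most $z_{m+d}$, and their sum telescopes to at most $d\,z_{m+d}$. The smallest is therefore at most
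$$\min\{1,d/m\}\,z_{m+d}\le\frac{2d}{m+d}\sqrt{2n(m+d)}.\qquad∎$$

## B Proof Section

### B.1 Proof of Proposition 1

Since $p\ge2$, every feasible shift has $\mathbb E|\Delta|^2\le\delta^2$. By Taylor's theorem, the first objective in (1) is within $H\delta^2/2$ of $\mathbb EJ_{\mathbf a}+\mathbb E\langle\nabla J_{\mathbf a},\Delta\rangle$. For fixed $\mathbf a$, the supremum of the last term is $\delta\|\nabla J_{\mathbf a}\|_q$. This proves the first claim.

For $p=\infty$, formula (3) follows by pointwise maximization. For $p<\infty$ and $Q\ge0$, Young's inequality gives
$$\delta Q^{1/q}=\inf_{t>0}\Big\{\frac{\delta^p}{p\,t^{p-1}}+\frac{tQ}q\Big\}.$$
Because $\mathbf a$ may be randomized, the pairs $(\mathbb EJ_{\mathbf a},\mathbb E|\nabla J_{\mathbf a}|^q)$ form a bounded convex set. The objective is affine in this pair and convex in $t$. The minimax theorem, applied on the closure of the set, exchanges the supremum and the infimum. Pointwise maximization then gives (3). ∎

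### B.2 Proof of Theorem 1

Put $\kappa=k+w$ and $\Gamma=\Gamma(\kappa)$, so that $\Gamma\ge L+H\sqrt n$. By (4), it suffices to show $\mathrm{Err}_\delta\le C_p\Gamma\delta^2$. The idea is that an optimal destination determines its starting point, which bounds the density of the destinations. Statements about densities are made for fixed $y$ and then integrated over $Y$.

**Step 1: an almost optimal move.** If $p=\infty$, let $W$ be a measurable maximizer of $F$ on the closed $\delta$-ball around $U$.

If $p<\infty$, fix $\lambda>0$ and let $W$ maximize $v\mapsto F(v)-\lambda|v-U|^p$. Maximizers exist and lie within distance $(L/\lambda)^{1/(p-1)}$ of $U$. The optimal value is Lipschitz in $U$, hence differentiable almost everywhere. Where it is differentiable, its gradient equals $\lambda p|W-U|^{p-2}(W-U)$, so $W$ is almost surely unique.

In both cases write $r=|W-U|$. For $p<\infty$, uniqueness and bounded convergence show that $\lambda\mapsto\mathbb Er^p$ is continuous. It tends to $0$ as $\lambda\to\infty$. The definition of $W$ also gives
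$$\mathcal R_\delta\le\mathbb EF(W)+\lambda(\delta^p-\mathbb Er^p).$$
Either $\mathbb Er^p=\delta^p$ for some $\lambda$, or $\mathbb Er^p<\delta^p$ for all $\lambda$, in which case we take $\lambda$ small. So for every $p$ and every $\epsilon>0$, we can arrange
$$\|r\|_p\le\delta,\qquad\mathcal R_\delta\le\mathbb EF(W)+\epsilon.$$

Let $a(v)$ be the first steepest worst twin at $v$. Taylor's theorem gives
$$F(U)\ge J_{a(W)}(U)\ge F(W)-r\,s(W)-Hr^2/2.$$
Therefore
$$\mathcal R_\delta-\mathcal R_0\le\mathbb E[r\,s(W)]+H\delta^2/2+\epsilon.\tag{5}$$

**Step 2: inverting the move.** Set $t=(\lambda p)^{1-q}$ if $p<\infty$, and $t=\delta$ if $p=\infty$. On the open set $\{\nabla J_a\ne0\}$, define the $C^1$ map
$$\Phi_a(v)=v-t|\nabla J_a(v)|^{q-2}\nabla J_a(v).$$
Put $\tau(v)=t\,s(v)^{q-2}$ where $s(v)>0$, and $\tau(v)=\infty$ elsewhere.

We have $J_{a(W)}\le F$, with equality at $W$. So $W$ remains a maximizer in Step 1 when $F$ is replaced by $J_{a(W)}$. Whenever $s(W)>0$, the first-order condition gives
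$$U=\Phi_{a(W)}(W),\qquad r=\tau(W)\,s(W).\tag{6}$$

**Step 3: the density of the destination.** Let $G=\{\tau\le1/(8\Gamma)\}$ and $\xi=2+Z/\Gamma$, with $Z$ from Lemma 1. Fix $v\in G$. Write $a=a(v)$, $\tau=\tau(v)$ and $e=\nabla J_a/|\nabla J_a|$. Then $D\Phi_a=I-M$, where
$$M=\tau\big(I+(q-2)ee^\top\big)\nabla^2J_a.$$
Since $1\le q\le2$, we have $\operatorname{tr}M\ge\tau(\operatorname{tr}\nabla^2J_a-H)$ and $\|M\|_F^2\le\tau^2nH^2$. Applying $x\le\exp((x^2-1)/2)$ to the singular values of $I-M$ gives
$$|\det(I-M)|\le\exp\big(-\operatorname{tr}M+\|M\|_F^2/2\big).$$
Also, $\nabla^2\Psi\succeq-I$ gives
$$\Psi(v)-\Psi(\Phi_a(v))\le\tau\langle\nabla\Psi,\nabla J_a\rangle+\tau^2L^2/2.$$
Together these yield
$$\exp\big(\Psi(v)-\Psi(\Phi_a(v))\big)\,|\det D\Phi_a(v)|\le\exp\big(\tau(Z+H)+\tau^2\Gamma^2/2\big)\le\exp(\tau\Gamma\xi).$$

Let $\mu$ and $\nu$ be the laws of $U$ and $W$. For Borel $B\subseteq G$, (6) implies
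$$\nu(B)\le\sum_a\mu\big(\Phi_a(B\cap\{a(\cdot)=a\})\big).$$
The area formula bounds each term by an integral over $B\cap\{a(\cdot)=a\}$. These sets partition $B$, so
$$d\nu\le\exp(\tau\Gamma\xi)\,d\mu\le\exp(\xi/8)\,d\mu\qquad\text{on }G.\tag{7}$$

**Step 4: comparison with $\Omega$.** In this step $s,\tau,\xi$ and $\mathbf 1_G$ are evaluated at $W$. Off $G$, (6) gives $rs\le8\Gamma r^2$; this is trivial when $s=0$. On $G$, Hölder's inequality and (7) give
$$\mathbb E\big[rs\exp(-\tau\Gamma\xi/q)\mathbf 1_G\big]\le\delta\Big(\mathbb E\big[s^q\exp(-\tau\Gamma\xi)\mathbf 1_G\big]\Big)^{1/q}\le\delta\,\Omega.$$
The remaining part on $G$ satisfies
$$rs\big(1-\exp(-\tau\Gamma\xi/q)\big)\le rs\tau\Gamma\xi=\Gamma r^2\xi.$$
Substituting into (5) and using $H\le\Gamma$, we obtain
$$\mathrm{Err}_\delta\le9\Gamma\delta^2+\Gamma\,\mathbb E[r^2\xi\mathbf 1_G]+\epsilon.\tag{8}$$

**Step 5: the tail of $\xi$.** Lemma 1 says that $\int\exp(\kappa(\xi-8)/2)\,d\mu\le1$. By (7), for $x\ge0$,
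$$\Pr\big(W\in G,\ \xi(W)>8+x\big)\le\exp\big(1-(\kappa/2-1/8)x\big)\le\exp(1-\kappa x/4).\tag{9}$$

If $p>2$, Hölder's inequality and (9) give
$$\mathbb E[r^2\xi\mathbf 1_G]\le\delta^2\|\xi\mathbf 1_G\|_{p/(p-2)}\le C_p\delta^2,$$
where the exponent is $1$ when $p=\infty$.

If $p=2$, we use $r=\tau s\le L/\Gamma$ on $G$. Integrating (9) over $x\ge8$ gives
$$\mathbb E[r^2\xi\mathbf 1_G]\le16\delta^2+\frac{L^2}{\Gamma^2}\,\mathbb E[(\xi-16)_+\mathbf 1_G]\le16\delta^2+C\frac{L^2}{\Gamma^2}\exp(-2\kappa).$$
This is at most $C\delta^2$, because $L\exp(-w)\le\delta\Gamma(k)\le\delta\Gamma$.

Letting $\epsilon\to0$ in (8) completes the proof. ∎

### B.3 Proof of Theorem 2

We have
$$\Gamma(k+w)\le H\sqrt{nk}+H\sqrt{n\min\{w,n\}}+L\sqrt w+L\sqrt k.$$
It suffices to find, for each summand $\Lambda$, losses with $|\mathrm{Err}_\delta|\ge c\min\{L\delta,\Lambda\delta^2\}$. Since $k\ge1$, the terms involving $w$ matter only when $p=2$ and $w\ge1$. In that case
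$$L=\delta\,\Gamma(k)\,e^w.\tag{10}$$
The terms involving $H$ matter only when $H>0$. Unused sensitive levels are filled with copies of an existing twin.

**The terms involving $H$, for $n\ge n_0$.** Here the law of $U$ is arbitrary and $n_0\ge64$. Fix $h\in(0,H]$ and an integer $1\le m\le n/8$. Take $j\le m$ from Lemma 3 with $d=1$. Fix an integer $M\ge1$ with $\varepsilon_0:=M2^{-j}\le1/2$.

Let family 0 be the zero function, and let family 1 consist of $M$ independent copies of $J^\phi$. Write $S^*$ for the maximum of the corresponding $S^\phi(U)$. Let $E$ be the event that $S^*\in[z_j,z_{j+1})$ and all $M$ gradients have norm at least $L/2$. Jointly over $U$ and the phases,
$$\Pr(S^*\ge z_j)\le\varepsilon_0,\qquad\Pr(E)\ge M2^{-j-1}(1-2^{-j})^{M-1}-M2^{-j-3}\ge\varepsilon_0/8.$$
By averaging, we can fix phases for which
$$\mathbb P(E)\ge\big(\varepsilon_0+\mathbb P(S^*\ge z_j)\big)/16.$$
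Apply Lemma 2 with
$$\varepsilon=\max\{\varepsilon_0,\mathbb P(S^*\ge z_j)\},\qquad\eta=\varepsilon/16,\qquad\omega=\frac{3L^2}{h\sqrt{nm}}.$$
Since $\varepsilon\ge\varepsilon_0$ and $p\ge2$, it gives
$$\mathrm{Err}_\delta\ge c\min\big\{L\delta\,\varepsilon_0^{1/q},\ h\sqrt{nm}\,\delta^2\varepsilon_0^{1-2/p}\big\}-h\delta^2/2.\tag{11}$$

For the first summand, choose
$$m=\lfloor\min\{\log_2K,n/8\}\rfloor\ge k/16,\qquad M=2^{j-1},\qquad h=\min\Big\{H,\frac L{\delta\sqrt{nm}}\Big\}.$$
Then $M+1\le K$ and $\varepsilon_0=1/2$. The right side of (11) is at least $(c\sqrt{nm}-1/2)h\delta^2$. For $n_0$ large enough, this is at least $c\min\{L\delta,H\sqrt{nk}\,\delta^2\}$. This also proves the last assertion of the theorem.

For the second summand, choose $m=\lfloor\min\{w,n/8\}\rfloor$, $M=1$ and $h=H$. Then $\varepsilon_0\ge e^{-w}$, and (10) gives
$$L\delta\,\varepsilon_0^{1/2}\ge\Gamma(k)\delta^2e^{w/2}\ge H\sqrt{nw}\,\delta^2.$$
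Since $p=2$, (11) yields $\mathrm{Err}_\delta\ge cH\sqrt{n\min\{w,n\}}\,\delta^2$ for $n_0$ large enough.

**The terms involving $H$, for $n<n_0$.** Both summands are at most $n_0H$. Put $b=\min\{L,H\delta/8\}$ and use the single loss
$$J(u)=\frac{b^2}H\cos\Big(\frac{Hu_1}b+\phi\Big).$$
Then $\mathcal R_\delta-\mathcal R_0\le2b^2/H\le b\delta/4$. Averaging over $\phi$ shows that $\Omega\ge\mathbb E|\nabla J|\ge2b/\pi$ for some $\phi$. Hence $|\mathrm{Err}_\delta|\ge b\delta/4$. This example works in every dimension and also proves the $K=1$ entry of Example 2.

**The term $L\sqrt w$.** Take $F_0=0$ and $F_1=Lu_1$. For $z\ge0$, let $\varepsilon=\mathbb P(U_1\ge z)$. On $[z,\infty)$ the Gaussian hazard rate is at least $\max\{z,\sqrt{2/\pi}\}\ge(1+z)/3$. Hence
$$\mathbb P\big(z\le U_1<z+(1+z)^{-1}\big)\ge c\varepsilon.$$
Lemma 2, with $h=0$ and $\omega=L/(1+z)$, gives
$$\mathrm{Err}_\delta\ge c\min\big\{L\delta\,\varepsilon^{1/q},\ L(1+z)\delta^2\varepsilon^{1-2/p}\big\}.\tag{12}$$
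Take $p=2$ and $z=\sqrt w$. Then $\varepsilon\ge ce^{-w}$, and (10) gives $\delta\le e^{-w}$. So $\varepsilon^{1/2}\ge c\,\delta e^{w/2}\ge c\,\delta\sqrt w$, and $\mathrm{Err}_\delta\ge cL\sqrt w\,\delta^2$.

**The term $L\sqrt k$.** If $k$ is below a universal constant, use (12) with $z=0$. Otherwise put $M_0=\lfloor e^{k/40}\rfloor$ and $M_1=\lfloor M_0^{1/25}\rfloor$, so that $M_0+M_1\le K$. Draw $M_0+M_1$ independent vectors $\gamma_a\sim\mathcal N(0,I_n/n)$. Since $k\le n$, Gaussian concentration shows that all their norms lie in $[3/4,5/4]$ with probability at least $0.9$.

We use the classical fact that the maximum of $M$ independent standard normals is $b_M+O_P(1/\sqrt{\log M})$, where $b_M\sim\sqrt{2\log M}$. Put $\beta=b_{M_1}/b_{M_0}$, which is at most $1/4$ for large $k$. Family 1 consists of $M_1$ losses $\frac{4L}5\langle\gamma_a,u\rangle$. Family 0 consists of the $M_0$ losses $\frac{4L}5\beta\langle\gamma_a,u\rangle$ built from the remaining vectors. On the norm event, their slopes lie in $[3L/5,L]$ and $[0,L/4]$ respectively.

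Conditionally on $U$,
$$F_1-F_0=\frac{4L}5\,\frac{|U|}{\sqrt n}\,(G_1-\beta G_0),$$
where $G_i$ is a maximum of $M_i$ independent standard normals. The centerings cancel, so $|G_1-\beta G_0|\le C/\sqrt k$ with probability at least $0.9$. Also, $|U|\le2\sqrt n$ with probability at least $3/4$.

The three events hold together with probability more than $1/2$. We can therefore fix vectors in the norm event for which $\mathbb P(|F_1-F_0|<CL/\sqrt k)\ge1/2$. Lemma 2, with $h=0$ and $\varepsilon=1$, gives $\mathrm{Err}_\delta\ge c\min\{L\delta,L\sqrt k\,\delta^2\}$. ∎

### B.4 Proof of Corollary 1

Let $X_1,\dots,X_N\in[0,1]$ be i.i.d., with mean $m>0$ and average $\bar X$. We have $\mathbb E[X_1\bar X]\le m(m+1/N)$. Jensen's inequality, applied under the original law and under the law weighted by $X_1/m$, gives
$$m^{1/q}\ge\mathbb E\bar X^{1/q}=\mathbb E\big[X_1\bar X^{-1/p};X_1>0\big]\ge m(m+1/N)^{-1/p}\ge m^{1/q}-N^{-1/q}.$$
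The outer bounds also hold when $m=0$. Applied to $s^q/L^q$, they give
$$0\le\Omega(\mathbb P)-\mathbb E\,\Omega(\mathbb P_N)\le LN^{-1/q}.$$
Next fix a selection rule $\mathbf a$ and apply them to $\mathbb E[|\nabla J_{\mathbf a}|^q\mid U,Y]/L^q$. Taking the supremum over rules gives $\mathbb E\,\mathcal T_\delta(\mathbb P_N)\ge\mathcal T_\delta(\mathbb P)-L\delta N^{-1/q}$. Formula (3) gives $\mathbb E\,\mathcal T_\delta(\mathbb P_N)\le\mathcal T_\delta(\mathbb P)$.

Since $\mathcal R_0(\mathbb P_N)$ is unbiased, two applications of Proposition 1 prove the first claim. By (4), $|\mathrm{Err}_\delta|\le\min\{L\delta,\mathrm{Err}_\delta+H\delta^2\}$. The second claim now follows from Theorem 1 and $N^{-1/q}\le\delta$. ∎

### B.5 Proof of Theorem 3

Set
$$m=\lfloor\min\{\log_2K,n/8\}\rfloor,\qquad d=\lceil\log_2(16N)\rceil,\qquad D=\frac{\sqrt{n(m+d)}}d.$$
If the constant in $2\le N\le e^{cn}$ is small enough, then $n\ge64$ and $D\ge\sqrt{n/d}\ge384$. Put
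$$L'=\min\{L,HD\delta/12\},\qquad h=\frac{12L'}{D\delta}\le H.$$
Apply Lemma 3 with $(L',h)$ in place of $(L,h)$, take its index $j\le m$, and let $M=2^{j-1}\le K-1$.

The *null instance* has $J_0=0$ and all other twin losses equal to $-1$. The *random instance* replaces $M$ of those other losses by independent copies of
$$\frac{L'^2}{hn}\big(S^\phi-z_{j+d}\big).$$
Let $S^*(u)$ be the maximum of the $M$ sums. Both instances satisfy Assumption 1. On the null instance, $\mathcal R_\delta-\mathcal R_0=0$.

**The random instance has a large regularizer.** Let $E$ be the event that $S^*(U)\in[z_j,z_{j+d})$ and all $M$ gradients have norm at least $L'/2$. Jointly over $U$ and the phases,
$$\Pr(E)\ge1-e^{-1/2}-2^{-d-1}-\tfrac1{16}\ge\tfrac14.$$
Call the phases *good* if $\mathbb P(E)\ge1/8$. They are good with probability at least $1/8$.

On $E$ we have $F=0$, and the largest random twin loss is at least $-3L'^2/(hD)=-L'\delta/4$. Select that twin on $E$ and a worst twin elsewhere. For good phases, Proposition 1 and $\|\cdot\|_q\ge\|\cdot\|_1$ give
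$$\mathcal R_\delta-\mathcal R_0\ge\mathbb P(E)\Big(\frac{L'\delta}2-\frac{L'\delta}4\Big)-\frac{h\delta^2}2\ge L'\delta\Big(\frac1{32}-\frac6D\Big)\ge\frac{L'\delta}{64}.$$

**The method cannot detect it.** Run the method on the null instance. Its queries in this run are independent of the phases. For each query $u$,
$$\Pr_\phi\big(S^*(u)\ge z_{j+d}\big)\le M2^{-j-d}\le\frac1{32N}.$$
If $S^*(u)<z_{j+d}$, the random $F$ vanishes near $u$, so the two instances return the same germ. By a union bound, runs with the same internal randomness differ with probability at most $1/32$. Conditionally on good phases, they differ with probability at most $1/4$.

If the output on the null instance is at least $L'\delta/128$ with probability at least $1/3$, that instance proves the theorem. Otherwise, on a random good instance, the output is below $L'\delta/128$ with probability at least $2/3-1/4>1/3$. The same then holds for some fixed good instance.

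In either case the error is at least $L'\delta/128$ with probability at least $1/3$. Since $D\ge c\sqrt{n(k+\log N)}/\log N$, the theorem follows. ∎
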